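# Performance Gaps Under Action-Dependent Observations and Non-Gaussian Disturbances: A log\* Tail Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the strength of an observation is proportional to the action, information must be paid for in control cost. For scalar linear-quadratic systems with such bilinear observations and Gaussian disturbances, a sufficiently noisy sensor is known to make feedback almost worthless: no policy beats open-loop (OL) control by more than $O(1)$ over a horizon $T$. We ask for which disturbance distributions this low-information regime exists. For a scalar plant with coefficient $A$, it exists if and only if
$$\mathbb P(|w|>r)=O\big(r^{-4}\,|A|^{-2\log^*r}\big),$$
where $\log^*$ is the inverse of the tower function. Otherwise, feedback gains $\Omega(T)$ at every noise level. More generally, for nondegenerate systems of any dimension we determine the critical noise level up to constant factors, uniformly over all disturbances of finite variance. For power-law tails with index between two and four, we also find the order of the per-step value of feedback, which again contains $\log^*$. Certainty-equivalent (CE) control loses its linear advantage above a noise level bounded in terms of the variance alone, even when it uses the exact nonlinear filter. Heavy tails therefore produce an $\Omega(T)$ gap between CE and optimal control for all sufficiently noisy sensors.

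## 1 Introduction

In partially observed control, an action can both move the state and determine how well the state is measured (Bar-Shalom and Tse, 1974). A simple model of this dual role is the linear-quadratic problem with observation $y_t=u_t^\top Cx_t+\sigma Z_t$. Sattar et al. (2025) showed that the separation principle fails in this model, and Cao et al. (2026) developed a belief-space controller for it; see also Sattar et al. (2026). These treatments of the control problem assume Gaussian disturbances and rely on the Kalman filter.

The closest work to ours is Maynard-Zhang et al. (2026). For scalar Gaussian systems, they compare OL, CE and optimal control through an information strength $q\propto\sigma^{-2}$. They find a *separation regime*, in which probing gains $\Omega(T)$ over OL while CE gains $O(1)$. Below it lies a *low-information regime*, in which every policy gains $O(1)$. The latter is in the spirit of the observation of Radner and Stiglitz (1984) that a little information need not be worth its cost.

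The parameter $q$ depends on the disturbance only through its variance. So do the costs of OL control and of fully observed control. One might therefore expect a low-information regime for every disturbance of finite variance. However, a large shock is visible to a weak probe, and a controller can test its suspicions before acting on them.

Testing in stages is the idea behind distilled sensing and sequential thresholding (Haupt et al., 2011; Malloy and Nowak, 2014). In best-arm problems, Agarwal et al. (2017) showed that $\Theta(\log^*n)$ rounds of adaptivity are necessary and sufficient for optimal sample complexity. Our tower-shaped probing schedule comes from this literature, where the signal is static. In a stable plant, shocks of all sizes overlap, and each decays while it is being tested. The number of rounds then enters the control cost.

We ask exactly which disturbances admit a low-information regime. We obtain three results.

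1. Every disturbance law has a critical noise level $\sigma_c\in(0,\infty]$ separating linear from bounded advantage. We show that $\sigma_c^2$ is comparable to an explicit tail functional $\Lambda$, with constants independent of the law.
2. Above a noise level that depends on the law only through its variance, CE gains $o(T)$. It gains $O(1)$ under a mild moment condition.
3. For tail index $\alpha\in(2,4)$, we determine the per-step value of feedback up to constants as $\sigma\to\infty$. For a scalar plant with Student disturbances of three degrees of freedom, it is of order $\sigma^{-2}|A|^{4\log^*\sigma}$.

| Disturbance | Optimal advantage over OL | CE advantage over OL |
|---|---|---|
| $\Lambda<\infty$ | $O(1)$ | $O(1)$ |
| $\Lambda=\infty$, $m<\infty$ | $\Omega(T)$ | $O(1)$ |
| $m=\infty$ | $\Omega(T)$ | $o(T)$ |

*Table 1. Behavior for every sufficiently large $\sigma$. Here $m=\mathbb E[|w|^2\log(e+|w|)]$.*

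## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, $|x|_G^2=x^\top Gx$, and $\langle x\rangle=\max(1,|x|)$. For a random sequence, $\|u\|_T^2=\sum_{t=0}^T\mathbb E|u_t|^2$. The tower function and its inverse are
$$\tau_0=1,\qquad \tau_{k+1}=e^{\tau_k},\qquad \log^*r=\min\{k\ge0:\tau_k\ge r\}.$$
Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the system matrices $(A,B,C,Q,R,S)$. The letter $\kappa$ denotes such a constant and may change between occurrences. The symbols $O(1)$, $o(T)$ and $\Omega(T)$ describe growth in $T$ for a fixed instance.

**Policies.** A policy chooses $u_t$ from $y_0,\dots,y_{t-1}$ and an independent random seed. These generate the $\sigma$-algebra $\mathcal F_t$. Randomization is only a convenience, since for each horizon some value of the seed does at least as well as the average.

**Objectives.** For a stage cost $c$, let
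$$J_T(\pi)=\mathbb E_\pi\sum_{t=0}^Tc(x_t,u_t),\qquad R_T(\pi,\pi')=J_T(\pi')-J_T(\pi).$$
Let $\pi^{OL}$ be the best deterministic action sequence. The optimal advantage is $R_T^\star=\sup_\pi R_T(\pi,\pi^{OL})$.

## 3 Non-Gaussian Control With Bilinear Observation

### 3.1 Overview of the Main Results

The answer is simplest in the scalar case of the model below.

**Theorem 1.** *Let $n=p=1$. If*
$$\sup_{r\ge1}\ r^4\,|A|^{2\log^*r}\,\mathbb P(|w|>r)<\infty,$$
*then $R_T^\star=O(1)$ for all sufficiently large $\sigma$. Otherwise, $R_T^\star=\Omega(T)$ for every $\sigma>0$.*

A finite fourth moment is thus sufficient for a low-information regime, and all moments of order below four are necessary. No condition on the disturbance alone is both. For example, fix $\theta\in(0,1)$ and take a law whose tail is of order $r^{-4}\theta^{-2\log^*r}$. The regime exists exactly for the plants with $|A|\le\theta$.

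### 3.2 Model and Filtering

**Our model.** With $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R$, let
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=u_t^\top Cx_t+\sigma Z_t,\qquad c(x,u)=x^\top Qx+u^\top Ru+2u^\top Sx.$$
The $Z_t$ are independent standard Gaussians. Independently of them, $(w_t)_{t\in\mathbb Z}$ are i.i.d. with an arbitrary law $\nu$ satisfying $\mathbb Ew=0$ and $\mathbb E|w|^2=1$. The normalization loses nothing: if $\mathbb E|w|^2=s^2$, divide $x,u,w$ by $s$ and $y,\sigma$ by $s^2$.

The stationary uncontrolled state is $\xi_t=\sum_{k\ge0}A^kw_{t-1-k}$, with covariance $\bar\Sigma$. We take $x_0=\mu_x+\xi_0$. For Gaussian $\nu$, this is the model of Maynard-Zhang et al. (2026). Like them, we assume that $A$ has spectral radius below one, $R\succ0$, and $Q-S^\top R^{-1}S\succ0$. Define
$$G=Q+A^\top GA,\qquad \bar S=S+B^\top GA,\qquad \bar R=R+B^\top GB.$$

**Nondegeneracy.** Throughout, we assume that $A$ is invertible, $\operatorname{rank}C=n$, and $(A,\bar S)$ is observable. In the scalar case this says $AC\bar S\ne0$, which is equivalent to their $q>0$. It also holds in their three-dimensional experiment.

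We fix $c_0>0$ and $\beta,\rho\in(0,1)$ such that, for all $k\ge0$,
$$c(x,u)\ge c_0(|x|^2+|u|^2),\qquad |A^kx|\ge\beta^k|x|,\qquad \|A^k\|\lesssim\rho^k.$$
Policies with $\|u\|_T=\infty$ have infinite cost and are ignored.

**Filtering.** The difference $x_t-\xi_t=A^t\mu_x+\sum_{j<t}A^{t-1-j}Bu_j$ is known to the controller. Observing $y_t$ is therefore equivalent to observing
$$Y_t=h_t^\top\xi_t+Z_t,\qquad h_t=C^\top u_t/\sigma.\tag{3.1}$$
We call $h_t$ the sensing gain and put $\hat\xi_t=\mathbb E[\xi_t\mid\mathcal F_t]$. Our arguments never require a formula for this filter.

### 3.3 Benchmark Policies

Set $P_{T+1}=0$ and
$$N_t=R+B^\top P_{t+1}B,\qquad K_t=-N_t^{-1}(B^\top P_{t+1}A+S),\qquad P_t=Q+A^\top P_{t+1}A-K_t^\top N_tK_t.$$
The CE policy is $u_t=K_t\,\mathbb E[x_t\mid\mathcal F_t]$. The usual completion of squares uses only two moments of $w$ (see Maynard-Zhang et al., 2026, Appendix A). It gives
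$$J_T(\pi)=\text{(a term independent of $\pi$)}+\sum_{t=0}^T\mathbb E|u_t-K_tx_t|_{N_t}^2.\tag{3.2}$$
The OL policy is $u_t=K_t\mathbb Ex_t$, and $J_T(\pi^{OL})=|\mu_x|_{P_0}^2+(T+1)\operatorname{tr}(Q\bar\Sigma)$. For $t\le T$ we have $c_0I\preceq P_t\preceq G$, where the upper bound comes from applying zero input.

### 3.4 Tail Strength $\Lambda$

Define
$$\Phi(r)=\mathbb E\big[\,|A^{\log^*r}w|^2;\ |w|>r\big],\qquad \Lambda=1+\sup_{r\ge1}r^2\Phi(r).$$

The following heuristic motivates these quantities. Watching for shocks of size $r$ requires actions of size $\sigma/r$, at a cost of $\sigma^2/r^2$ per step. Such a probe changes the odds of a shock only by a constant factor. If a test with energy $b$ passes false candidates with probability about $e^{-b}$, the next test can afford energy about $e^b$. Confirming a shock therefore takes about $\log^*r$ steps, after which only $A^{\log^*r}w$ remains. The benefit per step is $\Phi(r)$, so watching should pay when $r^2\Phi(r)$ exceeds $\sigma^2$.

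## 4 Results

### 4.1 Regret Decomposition

For a finite input sequence, let
$$\mathcal H(u)=\sum_tu_t^\top\bar Ru_t+2\sum_{j<t}u_t^\top\bar SA^{t-1-j}Bu_j.$$
This is the infinite-horizon cost of the noise-free plant started at rest, with the input extended by zeros; see (B.1). By stability there is $c_1\lesssim1$ such that
$$c_0\sum_t|u_t|^2\le\mathcal H(u)\le c_1\sum_t|u_t|^2.$$
In place of the covariance-based decomposition of Maynard-Zhang et al. (2026), we use
$$\mathcal A_T=-2\sum_{t=0}^T\mathbb E[u_t^\top\bar S\xi_t]-\mathbb E\,\mathcal H(u_0,\dots,u_T).$$

**Proposition 1.** *The following hold for every policy.*

*(a) $R_T(\pi,\pi^{OL})\ge\mathcal A_T-\kappa\big(1+|\mu_x|^2+\max_{t\le T}\mathbb E|u_t|^2\big)$.*

*(b) If $b\ge0$, $\varepsilon>0$, and $\mathcal A_t\le b-\varepsilon\|u\|_t^2$ for all $t\le T$, then $R_T(\pi,\pi^{OL})\le b+\kappa\big(1+(1+\varepsilon^{-1})|\mu_x|^2\big)$.*

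By (3.1), a policy is a rule for choosing $v_t=u_t/\sigma$ from the seed and $Y_0,\dots,Y_{t-1}$. For a given rule, the joint law of $(v,\xi)$ depends on neither $\sigma$ nor $\mu_x$. Define
$$\sigma_c=\sup\frac{-2\sum_{t=0}^T\mathbb E[v_t^\top\bar S\xi_t]}{\mathbb E\,\mathcal H(v_0,\dots,v_T)},\tag{4.1}$$
where the supremum is over all horizons and all rules with $0<\|v\|_T<\infty$. Then $\sigma<\sigma_c$ exactly when $\mathcal A_T>0$ for some horizon and policy.

**Proposition 2.** *If $\sigma<\sigma_c$, then $R_T^\star=\Omega(T)$. If $\sigma>\sigma_c$, then $R_T^\star=O(1)$.*

Appendix B proves both propositions.

### 4.2 Bounded Optimal-Control Advantage

Our central estimate bounds what any policy can learn. Set $h_t=0$ outside $\{0,\dots,T\}$. The sensing energy directed at the shock $w_s$ is measured by
$$\mathcal E_s=\sum_{t>s}\rho^{2(t-s)}|h_t|^2,\qquad\text{so that}\qquad\sum_{s\in\mathbb Z}\mathbb E\,\mathcal E_s\lesssim\|h\|_T^2.$$
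Let $m=\mathbb E[|w|^2\log(e+|w|)]$. For $\delta\in(0,1)$ define
$$\phi(x)=\min(x^2,x^\delta),\qquad \Psi(g)=\int|A^{\log^*|a|}a|^2\,\phi\big(\langle a\rangle^2g\big)\,\nu(da).$$

**Proposition 3.** *Suppose $m<\infty$. For every policy, with a constant that may also depend on $\delta$,*
$$\|\hat\xi\|_T^2\lesssim m^2\|h\|_T^2+\sum_{s<T}\mathbb E\,\Psi(\mathcal E_s).$$

**Proposition 4 (Low Information Regime).** *If $\Lambda<\infty$, then $m^2\lesssim\Lambda$, and every policy satisfies $\|\hat\xi\|_T^2\lesssim\Lambda\|h\|_T^2$. Consequently $\sigma_c^2\lesssim\Lambda$.*

The proofs are in Appendix C. The function $\phi(x)/x$ decays polynomially at both zero and infinity. A unit of energy is therefore charged essentially to one shock size, which is why $\Lambda$ is a supremum over sizes rather than a sum.

### 4.3 Bounded CE Advantage

**Proposition 5.** *There is $\sigma_0<\infty$, depending only on the system matrices, such that for every $\nu$, every $\mu_x$ and every $\sigma\ge\sigma_0$,*
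$$0\le R_T(\pi^{CE},\pi^{OL})=o(T).$$
*If $m<\infty$, then $R_T(\pi^{CE},\pi^{OL})=O(1)$.*

Appendix D proves this by showing that the *first* moment of $\hat\xi_t$ decays geometrically, whatever the tails are.

### 4.4 Probing Policy

Fix a large target size $r$ and let $k=\log^*r$. Let $U_t$ be independent uniform unit vectors in $\mathbb R^n$, and let $\chi_t$ be independent uniform signs. Choose $\varepsilon_0>0$, depending only on $n$, such that
$$\mathbb P\big(|U_t^\top x|<6\varepsilon_0\lambda|x|\big)\le\lambda/8\qquad\text{for all }x\in\mathbb R^n,\ 0<\lambda\le1.\tag{4.2}$$
For $1\le i\le k$, put
$$b_i=\min(\tau_{i-1},\log r),\qquad\theta_i=\sqrt{8b_i},\qquad\varepsilon_i=\varepsilon_0(\beta/2)^i.$$
Any sensing gain $h$ is realized by the action $u=\sigma C(C^\top C)^{-1}h$. The policy $\pi^r$ starts at test 1 and operates as follows.

1. **Test $i$.** Use $h_t=\theta_iU_t/(r\varepsilon_i)$. The test passes if $|Y_t|\ge2\theta_i$. After a failure, return to test 1. After a pass with $i<k$, move to test $i+1$. A pass of test $k$ is an *alarm*.
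2. **Measure.** After an alarm at time $t$, use $h_{t+j}=\chi_{t+j}r^{-1/2}(A^{-j})^\top\mathbf e_j$ for $j=1,\dots,n$, where $\mathbf e_j$ is the $j$th basis vector. Form the estimate $\tilde\xi=\big(r^{1/2}\chi_{t+j}Y_{t+j}\big)_{j=1}^n$ of $\xi_t$.
3. **Act.** Use $u_{t+j}=-c_1^{-1}\bar SA^j\tilde\xi$ for $j=n+1,\dots,2n$. Then return to test 1.

**Proposition 6.** *There are $r_0$ and $\kappa$, depending only on the system matrices, such that for $r\ge r_0$ the policy $\pi^r$ satisfies*
$$\liminf_{T\to\infty}\frac{R_T(\pi^r,\pi^{OL})}T\ \ge\ \liminf_{T\to\infty}\frac{\mathcal A_T}T\ \ge\ \frac{\Phi(r)}\kappa-\frac{\kappa(1+\sigma^2)}{r^2}.$$

This matches Proposition 4 and yields our main theorem.

**Theorem 2 (Critical Noise Level).** *Uniformly over all laws $\nu$ with $\mathbb Ew=0$ and $\mathbb E|w|^2=1$,*
$$\sigma_c^2\ \asymp\ 1+\sup_{r\ge1}\ r^2\,\mathbb E\big[\,|A^{\log^*r}w|^2;\ |w|>r\big].$$
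*In particular, a low-information regime exists if and only if $\Lambda<\infty$.*

The uniformity matters even for bounded disturbances. Let a scalar $w$ equal $\pm M$ with probability $1/(2M^2)$ each, and zero otherwise. Its variance, and hence $q$, does not depend on $M\ge1$. Yet $\sigma_c\asymp M|A|^{\log^*M}$.

**Theorem 3 (Separation Regime).** *If $\sigma_0\le\sigma<\sigma_c$, then $J_T(\pi^{CE})-\inf_\pi J_T(\pi)=\Omega(T)$. When $\Lambda=\infty$, this holds for every $\sigma\ge\sigma_0$.*

Appendix E proves Proposition 6 and Theorems 1–3.

### 4.5 Power-Law Disturbances

In Theorem 1, the factor involving $\log^*$ matters only for borderline tails. In the size of the advantage, it appears for ordinary power laws.

**Theorem 4.** *Let $2<\alpha<4$. Suppose that, for $r\ge1$, all eigenvalues of $\mathbb E[ww^\top;|w|>r]$ lie between two fixed positive multiples of $r^{2-\alpha}$. For all sufficiently large $\sigma$, both $\liminf_TR_T^\star/T$ and $\limsup_TR_T^\star/T$ lie within constant factors of*
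$$\sigma^{-\frac{2(\alpha-2)}{4-\alpha}}\ \big\|A^{\log^*\sigma}\big\|^{\frac4{4-\alpha}}.$$
*The constants depend only on the system matrices and $\nu$.*

The hypothesis holds, for example, for independent Student coordinates with $\alpha$ degrees of freedom. Appendix F contains the proof.

## 5 Conclusion

Whether a noisy bilinear sensor makes feedback worthless is decided by a weak fourth-moment condition, corrected by the decay of the plant over $\log^*r$ steps. Three matters are not settled here. We determine $\sigma_c$ in terms of the tails only up to constants, and we make no claim at $\sigma=\sigma_c$. Our lower bounds also use $\operatorname{rank}C=n$, although the upper bounds do not. With fewer sensing directions, a shock may be invisible during some rounds, and the criterion could change.

## Appendix A. Tower and Testing Tools

This appendix records elementary facts about $\log^*$ and then bounds how fast adaptive Gaussian measurements can build a likelihood ratio.

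### A.1 The Tower Function

Let $\omega(r)=\|A^{\log^*r}\|^2$.

**Lemma 1.** *Both $\tau_l$ and $\tau_{l+1}/\tau_l$ grow faster than every exponential in $l$. For fixed $b>1$, we have $b^{\log^*r}=r^{o(1)}$ as $r\to\infty$. For $x,r\ge1$ and $\epsilon>0$, with a constant depending also on $\epsilon$,*
$$x^{-\epsilon}\lesssim\omega(xr)/\omega(r)\lesssim1.$$

*Proof.* The first two claims follow from $\tau_1=e$ and $\tau_{l+1}\ge\tau_l^2$. The same inequality gives $\log^*(xr)\le1+\max(\log^*x,\log^*r)$. Hence $0\le\log^*(xr)-\log^*r\le1+\log^*x$. Now use $\beta^j\|A^k\|\le\|A^{k+j}\|\lesssim\|A^k\|$. ∎

### A.2 Adaptive Gaussian Tests

Let $(\mathcal G_i)_{i=0}^k$ be a filtration. Let $g_i$ be $\mathcal G_{i-1}$-measurable. Let $W_i$ be $\mathcal G_i$-measurable and, under $\mathbb P_0$, standard Gaussian given $\mathcal G_{i-1}$. Put
$$M_i=\sum_{j\le i}g_jW_j,\qquad V_i=\sum_{j\le i}g_j^2,\qquad L_i=e^{M_i-V_i/2},\qquad d\mathbb P_1=L_k\,d\mathbb P_0.$$
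Note that $V_i$ is $\mathcal G_{i-1}$-measurable.

**Lemma 2.** *(a) $\mathbb E_0|L_k-1|\le\sum_i\mathbb E_0|g_i|$. (b) For $\ell\ge1$, $\mathbb E_0[(L_k-1)^2;L_k\le\ell]\le2\ell\,\mathbb E_0V_k$.*

*Proof.* (a) With $\lambda_i=L_i/L_{i-1}$, we have $L_k-1=\sum_i(\lambda_i-1)\lambda_{i+1}\cdots\lambda_k$. The trailing product has mean one given $\mathcal G_i$. Pinsker's inequality gives $\mathbb E_0[|\lambda_i-1|\mid\mathcal G_{i-1}]\le|g_i|$.

(b) On $\{L_k\le\ell\}$ we have $(L_k-1)^2\le4\ell(\sqrt{L_k}-1)^2$. We may assume $\mathbb E_0V_k<\infty$. Then
$$\mathbb E_0(\sqrt{L_k}-1)^2=2\,\mathbb E_0(1-\sqrt{L_k})\le-\mathbb E_0\log L_k=\tfrac12\mathbb E_0V_k.\qquad∎$$

**Lemma 3.** *If $V_k\le b$ almost surely, $b\ge1$ and $\lambda\ge e$, then*
$$\mathbb E_0[L_k;L_k>\lambda]\le240\,e^{3b}\lambda^{-1}\,\mathbb E_0\min(V_k,1)^2.$$

*Proof.* Under $\mathbb P_0$, the processes
$$M_i^2-V_i,\qquad M_i^4-6M_i^2V_i+3V_i^2,\qquad e^{-2V_i}\cosh(2M_i)$$
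are martingales. Drop the index $k$. The second martingale gives $\mathbb E_0M^4\le6\mathbb E_0M^2V$. Applying Cauchy–Schwarz twice, we get $\mathbb E_0M^4\le36\mathbb E_0V^2$ and then $\mathbb E_0M^2V\le6\mathbb E_0V^2$.

Let $f(x)=\cosh(2x)-1-2x^2\ge0$. The other two martingales and $e^{-2V}\ge1-2V$ give
$$\mathbb E_0[e^{-2V}f(M)]\le1-\mathbb E_0[(1-2V)(1+2M^2)]=4\mathbb E_0M^2V\le24\mathbb E_0V^2.$$
The function $e^{-2x}f(x)$ is nondecreasing for $x\ge0$, because $e^{-2x}\le1-2x+2x^2$ there. It exceeds $1/10$ at $x=1$. On $\{L>\lambda\}$ we have $M>1$, so
$$L\le L^2/\lambda\le e^{2M}/\lambda\le10f(M)/\lambda.$$
The claim follows from $e^{2V}\le e^{2b}$ and $V^2\le b^2\min(V,1)^2\le e^b\min(V,1)^2$. ∎

The next lemma is the source of $\log^*$ in the upper bounds. Unless the energy is very large, $k$ rounds rarely produce a likelihood ratio much beyond a tower of height $k$.

**Lemma 4.** *For $\delta\in(0,1)$, $k\ge0$ and $l\ge1$, with $C_\delta$ depending only on $\delta$,*
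$$\mathbb P_1(L_k>\tau_l)\le C_\delta\,\tau_{(l-k)_+}^{-\delta}\,\mathbb E_0\phi(V_k).$$

*Proof.* The case $k=0$ is trivial. Let $k\ge1$ and $F=\mathbb E_0\phi(V_k)$. Note that $\min(x,1)^2\le\phi(x)$.

*A bound for any number of rounds.* The index $\iota=\max\{i\le k:V_i\le1\}$ is a stopping time, since $V$ is predictable. The variable $L_\iota$ is the likelihood ratio for the gains $g_i\mathbf 1\{V_i\le1\}$. The event $\{L_k>e\}$ is covered by the $\mathcal G_\iota$-measurable events $\{L_\iota>e\}$ and $\{\iota<k,\ L_\iota\le e\}$. By Lemma 3,
$$\mathbb P_1(L_k>e)\le\mathbb E_0[L_\iota;L_\iota>e]+e\,\mathbb P_0(V_k>1)\le(240e^2+e)F.$$
Put $\zeta=5/\delta$. This bound proves the lemma when $\tau_{(l-k)_+}<2\zeta$.

*Too few rounds.* Otherwise $j=l-k>0$ and $\tau_j\ge2\zeta$. Define budgets
$$a_1=\tau_j/(2\zeta)\ge1,\qquad a_{i+1}=e^{\zeta a_i}.$$
Since $2\zeta\le e^{\zeta a_i}$, we have $2\zeta a_{i+1}\le e^{2\zeta a_i}$. By induction, $2\zeta a_i\le\tau_{j+i-1}$. In particular $e^{4a_k}\le a_{k+1}\le\tau_l$.

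Let $\mathcal C_i=\{V_i\le a_i,\ L_i>e^{4a_i}\}$. Apply Lemma 3 to the first $i$ rounds, with the gains $g_t\mathbf 1\{V_t\le a_i\}$. These agree with the original gains on $\mathcal C_i$, so $\mathbb P_1(\mathcal C_i)\le240e^{-a_i}F$.

Suppose $L_k>\tau_l$ and no $\mathcal C_i$ occurs. Then $V_k>a_k$. At the first $i$ with $V_i>a_i$, either $i=1$ or $L_{i-1}\le e^{4a_{i-1}}$. Since $V_i$ is $\mathcal G_{i-1}$-measurable, Markov's inequality gives
$$\mathbb P_1(V_1>a_1)=\mathbb P_0(V_1>a_1)\le a_1^{-\delta}F$$
and, for $i\ge2$,
$$\mathbb P_1\big(V_i>a_i,\ L_{i-1}\le e^{4a_{i-1}}\big)\le e^{4a_{i-1}}a_i^{-\delta}F=e^{-a_{i-1}}F.$$
Finally, $a_{i+1}\ge a_i+1$ gives $\sum_ie^{-a_i}\le2e^{-a_1}\le2a_1^{-\delta}$. Adding the bounds proves the lemma. ∎

## Appendix B. Regret Decomposition

Both propositions rest on the algebraic identity
$$c(x,u)+|Ax+Bu|_G^2-|x|_G^2=u^\top\bar Ru+2u^\top\bar Sx.\tag{B.1}$$
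Summing it along the noise-free trajectory from rest gives the interpretation of $\mathcal H$ in Section 4.1.

### B.1 Proof of Proposition 1

Let $\bar c=\operatorname{tr}(Q\bar\Sigma)=\mathbb E|w|_G^2$ and $a_t=t\bar c-\sum_{j<t}\mathbb Ec(x_j,u_j)$. Then $R_T(\pi,\pi^{OL})=a_{T+1}+|\mu_x|_{P_0}^2$. Sum (B.1) along the true trajectory, using $\mathbb E|x_{j+1}|_G^2=\mathbb E|Ax_j+Bu_j|_G^2+\bar c$. With $\mathcal A_{-1}=0$, this gives
$$a_t=\mathcal A_{t-1}-2\sum_{j<t}\mathbb E[u_j^\top\bar SA^j\mu_x]+\mathbb E|x_t|_G^2-\mathbb E|x_0|_G^2.$$
Part (a) follows because $\sum_j\|A^j\|\lesssim1$.

For (b), the term containing $\mu_x$ is at most $\varepsilon\|u\|_{t-1}^2+\kappa|\mu_x|^2/\varepsilon$. Hence $a_t\le b'+\mathbb E|x_t|_G^2$, where $b'=b+\kappa|\mu_x|^2/\varepsilon$. Let $\eta=c_0/\|G\|\le1$, so that $c(x,u)\ge\eta|x|_G^2$. Then
$$a_{t+1}\le a_t+\bar c-\eta\,\mathbb E|x_t|_G^2\le(1-\eta)a_t+\bar c+\eta b'.$$
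Since $a_0=0$, induction gives $a_{T+1}\le b'+\bar c/\eta$. ∎

### B.2 Proof of Proposition 2

If $\sigma>\sigma_c$, then (4.1) gives $\mathcal A_t\le-(1-\sigma_c/\sigma)c_0\|u\|_t^2$ for every $t$ and every policy. Proposition 1(b) applies with $b=0$.

If $\sigma<\sigma_c$, choose a rule and a horizon $T_0$ with $\mathcal A_{T_0}=a>0$. Restart this rule every $M>T_0$ steps, with a fresh seed and using only the new values of $Y$. Apply zero input outside complete blocks. By stationarity of $\xi$, each block contributes $a$ to $\mathcal A_T$, apart from the cross terms of $\mathcal H$ between blocks.

By Cauchy–Schwarz, the expected cross term between blocks $j$ apart is $O(\rho^{jM})$, with a constant independent of $M$ and $j$. For large $M$, each block therefore contributes at least $a/2$. The second moments of the inputs are bounded, so Proposition 1(a) finishes the proof. ∎

## Appendix C. Bounded Optimal-Control Advantage

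We compare the true value of each shock with a typical value and split according to the likelihood ratio. Small ratios are handled by Lemma 2. Large ratios are handled by Lemma 4, which shows that they mostly arrive after the shock has decayed.

### C.1 Proof of Proposition 3

**Step 1: changing one shock.** Let $\nu'$ be $\nu$ conditioned on $\{|w|\le2\}$. Chebyshev's inequality gives $\nu'\le\frac43\nu$. For negative times, add unused observations $Y_t=Z_t$.

Fix $s$. Let $\mathbb P_a$ be the joint law of the seed, the other shocks $(w_j)_{j\ne s}$, and the observations, when $w_s=a$. Let $\mathcal G_i$ be generated by the seed, the other shocks, and $(Y_t)_{t\le s+i}$.

The laws $\mathbb P_a$ and $\mathbb P_{a'}$ agree on $\mathcal G_0$. Given $\mathcal G_{i-1}$, the observation $Y_{s+i}$ is Gaussian with unit variance under both, and the means differ by
$$g_i=h_{s+i}^\top A^{i-1}(a-a').$$
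This is the setting of Appendix A.2, with $\mathbb P_{a'}$ as the null law. Denote the likelihood ratio on $\mathcal G_k$ by $L_{s,k}^{a,a'}$. If $|a'|\le2$, then
$$V_k\lesssim\langle a\rangle^2\mathcal E_s.\tag{C.1}$$

Let $t=s+k+1$, and let $f$ be a square-integrable $\mathcal F_t$-measurable vector. Then $f$ is $\mathcal G_k$-measurable. Since $\int a\,\nu(da)=0$,
$$\mathbb E[f^\top A^kw_s]=\iint\mathbb E_{a'}\big[f\,(L_{s,k}^{a,a'}-1)\big]^\top A^ka\ \nu(da)\,\nu'(da').\tag{C.2}$$
We apply this to each term of
$$\|\hat\xi\|_T^2=\sum_{t=0}^T\mathbb E[\hat\xi_t^\top\xi_t]=\sum_{t=0}^T\sum_{k\ge0}\mathbb E[\hat\xi_t^\top A^kw_{t-1-k}].$$
Write $l(a)=\log^*|a|$ and define the threshold $\ell(a)=\tau_{\max(l(a)-2,\,1)}$. It satisfies $\ell(a)\le e\log(e+|a|)$. With $L=L_{s,k}^{a,a'}$,
$$\big|\mathbb E_{a'}[\hat\xi_t(L-1)]\big|\le\mathbb E_{a'}\big[|\hat\xi_t|\,|L-1|;\ L\le\ell(a)\big]+\mathbb E_a\big[|\hat\xi_t|;\ L>\ell(a)\big].$$
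Let $\mathrm I$ and $\mathrm{II}$ be the total contributions of these two terms, so that $\|\hat\xi\|_T^2\le\mathrm I+\mathrm{II}$.

**Step 2: small likelihood ratios.** By Cauchy–Schwarz, Lemma 2(b) and (C.1), the first term is
$$\lesssim\langle a\rangle\,\ell(a)^{1/2}\big(\mathbb E_{a'}|\hat\xi_t|^2\big)^{1/2}\big(\mathbb E_{a'}\mathcal E_s\big)^{1/2}.$$
We have $\int|a|\langle a\rangle\ell(a)^{1/2}\nu(da)\lesssim m$. Integrating over $a'$ with Cauchy–Schwarz and $\nu'\le\frac43\nu$ gives
$$\mathrm I\lesssim m\sum_{k\ge0}\rho^k\sum_{t=0}^T\big(\mathbb E|\hat\xi_t|^2\big)^{1/2}\big(\mathbb E\,\mathcal E_{t-1-k}\big)^{1/2}\lesssim m\,\|\hat\xi\|_T\|h\|_T.\tag{C.3}$$

**Step 3: regrouping large likelihood ratios.** Enlarge the probability space by independent variables $w_s'\sim\nu'$, and let $\mathcal D_{s,k}=\{L_{s,k}^{w_s,w_s'}>\ell(w_s)\}$. Then
$$\mathrm{II}=\sum_{t=0}^T\mathbb E\Big[|\hat\xi_t|\sum_{k\ge0}|A^kw_{t-1-k}|\,\mathbf 1_{\mathcal D_{t-1-k,k}}\Big].$$
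We group shocks by $j=k-l(w_s)\in\mathbb Z$, their age minus their tower height. For $l\ge\max(0,-j)$ and $s=t-1-l-j$, put
$$\eta_{t,j,l}=|A^lw_s|\,\mathbf 1\{l(w_s)=l\}\,\mathbf 1_{\mathcal D_{s,l+j}},\qquad X_{t,j}=\sum_l\eta_{t,j,l}.$$
Since $|A^{l+j}w|\le\|A^j\|\,|A^lw|$, also for negative $j$,
$$\mathrm{II}\le\|\hat\xi\|_T\sum_{j\in\mathbb Z}\|A^j\|\Big(\sum_{t=0}^T\mathbb EX_{t,j}^2\Big)^{1/2}.\tag{C.4}$$

Within a group, the following bound holds pathwise:
$$X_{t,j}^2\lesssim\sum_l\eta_{t,j,l}^2.\tag{C.5}$$
To prove it, suppress $t$ and $j$. We always have $\eta_l\lesssim\tau_l$, and a nonzero $\eta_l$ with $l\ge1$ is at least $\beta^l\tau_{l-1}$. Take a finite partial sum and let $l_*$ be its largest index with a nonzero term. If $l_*\ge2$, Lemma 1 gives
$$\sum_{l\le l_*-2}\eta_l\lesssim\tau_{l_*-2}\lesssim\beta^{l_*}\tau_{l_*-1}\le\eta_{l_*}.$$
In every case the partial sum is bounded by a constant times the sum of at most two of its terms. This proves (C.5), with no independence needed between the events $\mathcal D_{s,k}$.

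**Step 4: counting rounds.** For fixed $j$, the map $(t,l)\mapsto(s,l)$ is injective. Thus (C.5) gives
$$\sum_{t=0}^T\mathbb EX_{t,j}^2\lesssim\sum_{s<T}\iint_{l(a)+j\ge0}|A^{l(a)}a|^2\ \mathbb P_a\big(L_{s,l(a)+j}^{a,a'}>\ell(a)\big)\,\nu(da)\,\nu'(da').$$
The height of the threshold minus the number of rounds is at least $-j-2$. Also $\phi(\lambda x)\le\lambda^2\phi(x)$ for $\lambda\ge1$. By Lemma 4 and (C.1), the probability in the integrand is
$$\lesssim\tau_{(-j-2)_+}^{-\delta}\,\mathbb E_{a'}\phi\big(\langle a\rangle^2\mathcal E_s\big).$$
Integrating over $a'$ and then over $a$,
$$\sum_{t=0}^T\mathbb EX_{t,j}^2\lesssim\tau_{(-j-2)_+}^{-\delta}\sum_{s<T}\mathbb E\,\Psi(\mathcal E_s).$$
The series $\sum_{j\in\mathbb Z}\|A^j\|\,\tau_{(-j-2)_+}^{-\delta/2}$ converges, by stability for $j\ge0$ and by Lemma 1 for $j<0$. Substitute into (C.4), add (C.3), and divide by $\|\hat\xi\|_T$, which is finite and may be assumed nonzero. Squaring gives the claim. ∎

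### C.2 Proof of Proposition 4

For $r\ge1$,
$$\mathbb E[|w|^2;|w|>r]\le\min\big(1,\ \beta^{-2\log^*r}\Lambda r^{-2}\big)\le\Lambda^{1/2}\beta^{-\log^*r}r^{-1}.$$
Hence $m\lesssim1+\sum_{j\ge0}\mathbb E[|w|^2;|w|>2^j]\lesssim\Lambda^{1/2}$.

If $|a|>r$, then $|A^{\log^*|a|}a|\lesssim|A^{\log^*r}a|$. Splitting into dyadic shells gives, for every law and every $\delta$,
$$\Psi(g)\lesssim\phi(g)+\sum_{j\ge0}\Phi(2^j)\,\phi(4^jg).\tag{C.6}$$
Since $\phi(x)/x=\min(x,x^{\delta-1})$, summing two geometric series gives
$$\sum_{j\ge0}4^{-j}\phi(4^jg)\le C_\delta\,g.\tag{C.7}$$
With $\delta=1/2$, we obtain $\Psi(g)\lesssim\Lambda g$. Proposition 3 then yields $\|\hat\xi\|_T^2\lesssim\Lambda\|h\|_T^2$.

In the numerator of (4.1) we may replace $\xi_t$ by $\hat\xi_t$. As $h_t=C^\top v_t$, the numerator is $\lesssim\|v\|_T\|\hat\xi\|_T\lesssim\Lambda^{1/2}\|v\|_T^2$. The denominator is at least $c_0\|v\|_T^2$. ∎

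## Appendix D. Bounded CE Advantage

We close the loop around a first-moment bound on the filter, Lemma 5, and then pass to second moments by truncation.

### D.1 Proof of Proposition 5

Let $D_t=A+BK_t$. For $t\le T$, we have $|x|_{P_t}^2=c(x,K_tx)+|D_tx|_{P_{t+1}}^2$ and $c_0I\preceq P_t\preceq G$. It follows that $\|K_t\|\lesssim1$ and
$$|D_tx|_{P_{t+1}}^2\le(1-c_0/\|G\|)\,|x|_{P_t}^2.$$
After enlarging $\rho<1$ if necessary, $\|D_{t-1}\cdots D_j\|\lesssim\rho^{t-j}$ for $j\le t\le T$.

In (3.2), the residual $u_t-K_tx_t$ equals $-K_t\xi_t$ under OL and $-K_t(\xi_t-\hat\xi_t)$ under CE. Orthogonality of conditional expectation gives
$$0\le R_T(\pi^{CE},\pi^{OL})=\sum_{t=0}^T\mathbb E|K_t\hat\xi_t|_{N_t}^2\lesssim\|\hat\xi\|_T^2.\tag{D.1}$$

Under CE, the process $d_t=x_t-\xi_t$ satisfies $u_t=K_t(d_t+\hat\xi_t)$ and $d_{t+1}=D_td_t+BK_t\hat\xi_t$. Therefore
$$\mathbb E|u_t|\lesssim\rho^t|\mu_x|+\sum_{j\le t}\rho^{t-j}\,\mathbb E|\hat\xi_j|.$$
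Let $\gamma=(1+\rho)/2$ and $X=\max_{t\le T}\gamma^{-t}\mathbb E|\hat\xi_t|<\infty$. The last display and Lemma 5 give $X\le\kappa(|\mu_x|+X)/\sigma$. Set $\sigma_0=2\kappa$. For $\sigma\ge\sigma_0$, we conclude that $\mathbb E|\hat\xi_t|\le|\mu_x|\gamma^t$.

For any $\lambda>0$,
$$\mathbb E|\hat\xi_t|^2=\mathbb E[\hat\xi_t^\top\xi_t]\le\lambda\,\mathbb E|\hat\xi_t|+\tfrac12\mathbb E|\hat\xi_t|^2+\tfrac12\mathbb E[|\xi_0|^2;|\xi_0|>\lambda].$$
Taking $\lambda=\gamma^{-t/2}$ yields
$$\mathbb E|\hat\xi_t|^2\le2|\mu_x|\gamma^{t/2}+\mathbb E\big[|\xi_0|^2;|\xi_0|>\gamma^{-t/2}\big].$$
This bound does not depend on $T$ and tends to zero, so (D.1) is $o(T)$.

The bound is summable if $\mathbb E[|\xi_0|^2\log(e+|\xi_0|)]<\infty$. That holds when $m<\infty$, by Jensen's inequality for the convex function $x^2\log(e+x)$ and the bound $|\xi_0|\lesssim\sum_k(1-\rho)\rho^k|w_{-1-k}|$. ∎

### D.2 Lemmas

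**Lemma 5.** *Every policy satisfies $\mathbb E|\hat\xi_t|\lesssim\sum_{j<t}\rho^{t-j}\,\mathbb E|h_j|$.*

*Proof.* Apply (C.2), which needs only finite variance, to $f=\hat\xi_t/|\hat\xi_t|$, with $f=0$ where $\hat\xi_t=0$. Use Lemma 2(a), $\nu'\le\frac43\nu$, and $\mathbb E[|w|\langle w\rangle]\le2$. This gives
$$\mathbb E|\hat\xi_t|=\mathbb E[f^\top\xi_t]\lesssim\sum_{k\ge1}\rho^k\sum_{i=1}^k\rho^i\,\mathbb E|h_{t-1-k+i}|\lesssim\sum_{j<t}\rho^{t-j}\,\mathbb E|h_j|.\qquad∎$$

## Appendix E. Probing Policy

We first derive the theorems from Proposition 6. We then prove that proposition by bounding the sensing cost, the detection probability, and the payoff of an alarm. Observability and invertibility enter through the bound
$$\sum_{j=j_0}^{j_0+n-1}|\bar SA^jx|^2\gtrsim|x|^2\qquad\text{for }j_0\in\{1,n+1\}.\tag{E.1}$$

### E.1 Proof of Theorem 2

Proposition 4 gives the upper bound. For the lower bound, we first show $\sigma_c\gtrsim1$. Let $z$ be a unit top eigenvector of $\bar\Sigma$. Since $\operatorname{tr}\bar\Sigma\ge1$, we have $|\bar\Sigma z|\ge1/n$. Choose
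$$v_0=C(C^\top C)^{-1}z,\qquad v_j=-Y_0\,\bar SA^j\bar\Sigma z\quad(1\le j\le n).$$
Then $Y_0=z^\top\xi_0+Z_0$ and $\mathbb E[Y_0\xi_j]=A^j\bar\Sigma z$. The numerator in (4.1) is $2\sum_{j=1}^n|\bar SA^j\bar\Sigma z|^2\gtrsim1$, by (E.1). The denominator is $\lesssim1$.

Now suppose $\sigma_c<\infty$. At $\sigma=\sigma_c$, every policy has $\mathcal A_T\le0$. Proposition 6 therefore gives $r^2\Phi(r)\lesssim1+\sigma_c^2$ for $r\ge r_0$. For $r<r_0$, we have $r^2\Phi(r)\lesssim1$. Hence $\Lambda\lesssim1+\sigma_c^2\lesssim\sigma_c^2$. ∎

### E.2 Proofs of Theorems 1 and 3

Theorem 3 follows directly from Propositions 2 and 5 and Theorem 2.

For Theorem 1, it suffices to show that its tail condition is equivalent to $\Lambda<\infty$. In the scalar case,
$$r^2\Phi(r)=r^2\omega(r)\,\mathbb E[w^2;|w|>r]\ge r^4\omega(r)\,\mathbb P(|w|>r),$$
which gives one direction. Conversely, suppose $\mathbb P(|w|>r)\le Mr^{-4}/\omega(r)$ for all $r\ge1$. By Lemma 1,
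$$\mathbb E[w^2;|w|>r]\le\sum_{j\ge0}4^{j+1}r^2\,\mathbb P(|w|>2^jr)\le\frac{4M}{r^2}\sum_{j\ge0}\frac{4^{-j}}{\omega(2^jr)}\lesssim\frac M{r^2\omega(r)}.$$
Thus $\Lambda<\infty$. ∎

### E.3 Proof of Proposition 6

In this proof, $o(1)$ refers to $r\to\infty$ and is uniform in $\nu$ and $\sigma$. By Lemma 1, each of $k$, $\beta^{-k}$ and $\varepsilon_k^{-1}$ is $r^{o(1)}$. Since $\tau_{k-1}<r\le\tau_k$, we have $b_i=\tau_{i-1}$ for $i<k$ and $b_k=\log r$. For large $r$,
$$\sum_{i=1}^ke^{-4b_i}\le\sum_{i\ge1}\tau_i^{-4}+r^{-4}\le\frac1{16}.\tag{E.2}$$

**Step 1: sensing cost.** A pass of test $i$ at time $t$ implies
$$|Z_t|\ge\theta_i\qquad\text{or}\qquad|\xi_t|\ge r\varepsilon_i.\tag{E.3}$$
At any given time, the probability of running and passing test $i$ is therefore at most
$$f_i=e^{-4b_i}+\operatorname{tr}(\bar\Sigma)(r\varepsilon_i)^{-2}\le e^{-4b_i}+r^{-2+o(1)}.$$
For large $r$, the probability that the policy is not at test 1 is at most
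$$\sum_{i<k}f_i+2nf_k\le\frac18.\tag{E.4}$$

Call tests and measurements *sensing steps*. Using $b_ie^{-4b_{i-1}}\le\tau_{i-1}^{-3}$, we get
$$\begin{aligned}\mathbb E[|h_t|^2;\ t\text{ is a sensing step}]&\lesssim\frac1{r^2}+\sum_{i=2}^k\frac{b_if_{i-1}}{r^2\varepsilon_i^2}+\frac{f_k}r\\&\lesssim\frac1{r^2}\Big(1+\sum_{i\ge2}\tau_{i-1}^{-3}\varepsilon_i^{-2}\Big)+r^{-3+o(1)}\ \lesssim\ \frac1{r^2}.\end{aligned}$$
Now $\mathcal A_T\ge\sum_{t=0}^T\mathbb E\,\Pi_t$, where
$$\Pi_t=-2u_t^\top\bar S\xi_t-c_1|u_t|^2.$$
On sensing steps the linear term has mean zero, because $U_t$ and $\chi_t$ are symmetric and independent of $\xi_t$ and of the current stage. Hence
$$\mathbb E[\Pi_t;\ t\text{ is a sensing step}]\ge-\kappa\sigma^2/r^2.\tag{E.5}$$

**Step 2: detection.** Let $\mathcal B_t$ be the event of an alarm at time $t$. Fix $s\ge0$ and condition on $w_{s-1}=a$, where $|a|>r$. Consider four events.

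1. The policy is at test 1 at time $s$.
2. $|\xi_{s+i-1}-A^{i-1}a|\le\beta^kr/2$ for all $1\le i\le k$.
3. $|Z_{s+i-1}|\le\theta_i$ for all $1\le i\le k$.
4. $|U_{s+i-1}^\top\xi_{s+i-1}|\ge6\varepsilon_02^{-i}|\xi_{s+i-1}|$ for all $1\le i\le k$.

For large $r$, each fails with conditional probability at most $1/8$. The first event is independent of $w_{s-1}$, which does not affect $Y_0,\dots,Y_{s-1}$, so (E.4) applies. The differences in the second event involve only other shocks, and Chebyshev's inequality bounds its failure probability by $4k\operatorname{tr}(\bar\Sigma)\beta^{-2k}r^{-2}=o(1)$. The last two bounds follow from (E.2) and (4.2).

On the intersection of the four events,
$$|\xi_{s+i-1}|\ge\tfrac12|A^{i-1}a|\ge\tfrac12\beta^ir,\qquad\text{so}\qquad|U_{s+i-1}^\top\xi_{s+i-1}|\ge3r\varepsilon_i.$$
The signal in test $i$ is then at least $3\theta_i$ in absolute value, and all $k$ tests pass. Integrating over $a$, for every $t=s+k-1$ we obtain
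$$\mathbb E[|\xi_t|^2;\mathcal B_t]\ge\tfrac18\mathbb E\big[|A^{k-1}w|^2;|w|>r\big]\gtrsim\Phi(r).\tag{E.6}$$

**Step 3: payoff of an alarm.** After an alarm at time $t$, the acting steps $j=n+1,\dots,2n$ satisfy
$$c_1\Pi_{t+j}=|\bar S\xi_{t+j}|^2-|\bar S(\xi_{t+j}-A^j\tilde\xi)|^2.$$
Condition on $\mathcal B_t$ and $\xi_t$. By Jensen's inequality, the first term has mean at least $|\bar SA^j\xi_t|^2$. The errors $\tilde\xi-\xi_t$ and $\xi_{t+j}-A^j\xi_t$ depend only on $w_t,w_{t+1},\dots$ and on later signs and sensor noises. These variables are independent of $(\mathcal B_t,\xi_t)$, so the second term has mean $\lesssim r$. By (E.1),
$$\mathbb E\Big[\sum_{j=n+1}^{2n}\Pi_{t+j};\ \mathcal B_t\Big]\ge\kappa^{-1}\mathbb E[|\xi_t|^2;\mathcal B_t]-\kappa r\,\mathbb P(\mathcal B_t).$$
By (E.3) with $i=k$,
$$r\,\mathbb P(\mathcal B_t)\le r^{-3}+r^{-1}\varepsilon_k^{-2}\,\mathbb E[|\xi_t|^2;\mathcal B_t].$$
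Since $r^{-1}\varepsilon_k^{-2}=o(1)$, the last term is absorbed by the gain. By (E.6), each time $t$ with $k-1\le t\le T-2n$ contributes at least $\kappa^{-1}\Phi(r)-\kappa r^{-3}$.

**Step 4: summation.** The second moments of $u_t$ are bounded uniformly in $t$. The remaining alarm times, at the two ends of the horizon, therefore contribute an amount bounded independently of $T$. Adding (E.5) proves the bound on $\liminf_T\mathcal A_T/T$. Proposition 1(a) transfers it to $R_T$. ∎

## Appendix F. Power-Law Disturbances

We apply Propositions 3 and 6 at the shock size where the sensing cost balances the benefit. Constants in this appendix may also depend on $\nu$.

### F.1 Proof of Theorem 4

The hypothesis gives $m<\infty$ and $\Phi(r)\asymp r^{2-\alpha}\omega(r)$. By Lemma 1, for $x,r\ge1$,
$$x^{-\alpha/2}\lesssim\frac{\Phi(xr)}{\Phi(r)}\lesssim x^{2-\alpha}.\tag{F.1}$$
In particular, $(xr)^2\Phi(xr)\gtrsim x^{(4-\alpha)/2}\,r^2\Phi(r)$, and $r^2\Phi(r)\gtrsim1$.

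Let $r_\sigma=(\sigma^2/\omega(\sigma))^{1/(4-\alpha)}$. For large $\sigma$ we have $\sigma\le r_\sigma\le e^\sigma$, so $\log^*r_\sigma$ and $\log^*\sigma$ differ by at most one. Therefore
$$r_\sigma^2\Phi(r_\sigma)\asymp\sigma^2,\qquad\Phi(r_\sigma)\asymp\sigma^{-\frac{2(\alpha-2)}{4-\alpha}}\|A^{\log^*\sigma}\|^{\frac4{4-\alpha}}.\tag{F.2}$$

**Lower bound.** Apply Proposition 6 with $r=Mr_\sigma$, where $M$ is a large constant. By (F.1) and (F.2), the negative term is at most half the positive term. Hence $\liminf_TR_T^\star/T\gtrsim\Phi(r_\sigma)$.

**Upper bound.** Take $\delta=(\alpha-2)/4$ and any $r\ge1$. Split the sum in (C.6) at $2^j=r$. For $2^j\le r$, use $\Phi(2^j)\lesssim4^{-j}r^2\Phi(r)$ and (C.7). For $2^j>r$, use
$$\Phi(2^j)\,\phi(4^jg)\lesssim\Phi(r)\,(2^j/r)^{-(\alpha-2)/2}(r^2g)^\delta.$$
Together with $\phi(g)\le g\lesssim r^2\Phi(r)g$, these give
$$\Psi(g)\lesssim\Phi(r)\big(r^2g+(r^2g)^\delta\big).$$

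For $s\le-1$ we have $\mathcal E_s=\rho^{2(-1-s)}\mathcal E_{-1}$, so the negative times contribute a geometric series dominated by its term $s=-1$. For $s\ge-1$, use $x^\delta\le1+x$. Proposition 3, applied at an arbitrary horizon $t$, now gives
$$\|\hat\xi\|_t^2\lesssim\Phi(r)\big(t+1+r^2\|h\|_t^2\big).$$
By the definition of $\mathcal A_t$ and Young's inequality, $\mathcal A_t\le\kappa\|\hat\xi\|_t^2-\frac{c_0}2\|u\|_t^2$. Hence
$$\mathcal A_t\le\kappa\Phi(r)(t+1)-\Big(\frac{c_0}2-\frac{\kappa r^2\Phi(r)}{\sigma^2}\Big)\|u\|_t^2.$$
Choose $r=r_\sigma/M$, where $M$ is a large constant and $\sigma$ is large enough that $r\ge1$. By (F.1) and (F.2), the bracket is at least $c_0/4$. Proposition 1(b), with $b=\kappa\Phi(r)(T+1)$, gives
$$\limsup_{T\to\infty}R_T^\star/T\lesssim\Phi(r)\lesssim\Phi(r_\sigma).$$
By (F.2), both bounds have the stated order. ∎
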